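# The Best Critical Value Attainable with $m$ Fixed Linear Sensors for Kalman Filtering with Intermittent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Mo and Sinopoli show that the critical arrival probability of the Kalman filter over a memoryless erasure channel equals its lower bound when the system is non-degenerate. Non-degeneracy can require as many sensors as states. This paper determines how far the critical value can be lowered with $m$ fixed linear sensors whose coefficients are chosen freely. Consider all plants, of any dimension $n$, with spectral radius at most $\lambda>1$, whose eigenvalues on or outside the unit circle have geometric multiplicity at most $g$. For an arrival probability $0<p<1$, every such plant admits $m$ sensors that keep the expected error covariance bounded if and only if
$$\frac gm+\frac{2\ln\lambda}{\ln(1/(1-p))}\le 1 .$$
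A detectable single-output system can have critical value $1-\lambda^{-2n}$, but one additional generic sensor always brings it below $1-\lambda^{-4}$. We also compute the best critical value of each individual plant, and extend the condition to sensors with separate memoryless links. Finally, when the inequality is strict, we show that on the plants which give the lower bound, random sensors minimize the error up to a factor subexponential in $n$.

## I. Introduction

The designer of a wireless monitoring system pays both for sensors and for the reliability of the link that carries their readings. Each resource is well understood when the other is plentiful. With a perfect link, the number of sensors needed is the largest geometric multiplicity of an eigenvalue on or outside the unit circle. With one sensor per state, Sinopoli et al. [2] show that packets must arrive with probability greater than $1-\lambda^{-2}$, where $\lambda$ is the spectral radius of the plant. This number is a lower bound on the critical arrival probability for every choice of sensors. We study what happens when both resources are scarce.

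Much of the work following [2] asks when this lower bound is met. Plarre and Bullo [3] prove that it is met if the output matrix is invertible on the observable subspace. Mo and Sinopoli [1] require only that it be injective on each *equi-block*, that is, each group of modes of equal modulus. They motivate this non-degeneracy condition by the sensors it saves, although the number of sensors must still reach the size of the largest equi-block. For degenerate second order systems they find a penalty governed by a modified Dirichlet function.

Park and Sahai [4] compute the critical value of any given system in terms of its eigenvalue cycles. Their formula shows that, with one sensor and $n$ states, the critical value can be as large as $1-\lambda^{-2n}$. Correlated losses and random output matrices are treated in [5], [6]. In all of these results the sensors are given.

A second line of work changes what is transmitted. The lower bound can be reached by sending a local estimate [7], by sampling at irregular times [4], or by time-varying linear coding [8]. We keep the model of [1], [2], in which fixed sensors send their raw readings.

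In this paper we optimize over the sensors. We prove a lower bound that holds for every output matrix with $m$ rows, and show that almost every such matrix attains it. The worst case does not grow with the dimension once there is one sensor more than detectability requires. Thus the sensor count of [1] can be necessary to reach $1-\lambda^{-2}$ exactly, while for bounded multiplicities a number independent of $n$ comes arbitrarily close.

Some of our tools are borrowed. The dimension count of Section V is of the kind used in delay embedding theorems [9]. The rank condition in Theorem 3 has the form of Edmonds' matroid partition condition [10]. Giving up a little optimality in exchange for a small alphabet is an idea familiar from coding theory [11].

Section II describes the model and Section III states the results. Sections IV, V and VI contain the proofs, and Section VII concludes.

## II. Problem Formulation

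We consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times n}$. The vectors $x_0,w_k,v_k$ are independent and Gaussian, with covariances $\Sigma_0,Q,R>0$, and the noises have zero mean. The rows $c_1,\dots,c_m$ of $C$ are called *sensors*.

Let $\Gamma_k\subset\{1,\dots,m\}$ be the set of sensors whose readings at time $k$ are delivered. The sets $\Gamma_k$ are i.i.d., independent of $x_0$ and the noises, and known to the estimator. Unless stated otherwise we use the *single-packet model* of [1], [2], in which $\Gamma_k=\{1,\dots,m\}$ with probability $p$ and $\Gamma_k=\emptyset$ otherwise.

Let $P_k$ be the error covariance of the Kalman predictor of $x_k$, and put
$$\mathcal J(A,C)=\sup_k E\operatorname{tr}P_k ,$$
where the expectation is over the channel. The critical value $f_c(A,C)$ is the infimum of the $p$ for which $\mathcal J(A,C)<\infty$. It is set to $1$ if $(A,C)$ is not detectable. Intervals of time such as $[0,T)$ always consist of integers.

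**Definition 1.** Call two eigenvalues of $A$ of modulus at least $1$ equivalent if their ratio is a root of unity. An equivalence class $\Lambda$ of distinct eigenvalues is a *cycle*. We write $\rho_\Lambda$ for its modulus, and $N_\Lambda$ for the least $N\ge1$ such that $\mu^N$ is the same for all $\mu\in\Lambda$. For $J\subset\Lambda$, let
$$W_J=\bigoplus_{\mu\in J}\ker(A-\mu I)\subset\mathbb C^n .$$

For given sensors, the following is known.

**Theorem 1** (Park and Sahai [4, Sec. VI]). *Let $(A,C)$ be detectable, with at least one cycle. Define*
$$\delta_\Lambda(C)=\max_{0\ne x\in W_\Lambda}\frac{|\{t\in[0,N_\Lambda):CA^tx=0\}|}{N_\Lambda}.$$
*Then $f_c(A,C)=\max_\Lambda\big(1-\rho_\Lambda^{-2/(1-\delta_\Lambda(C))}\big)$.*

We use this theorem only for Theorem 3 and Corollary 1.

## III. Main Result

Fix a real number $\lambda>1$ and an integer $g\ge1$. We consider plants of any dimension that satisfy the following conditions:

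- (H1) The spectral radius of $A$ is at most $\lambda$.
- (H2) Each eigenvalue of $A$ of modulus at least $1$ has geometric multiplicity at most $g$.

The matrix $A$ need not be diagonalizable. A detectable system with $g$ outputs always satisfies (H2).

The extremal plants will be the *rings*
$$A_N=\lambda\,\Pi_N\otimes I_g ,$$
where $\Pi_N$ is the cyclic shift on $\mathbb R^N$. The ring has dimension $gN$, satisfies (H1) and (H2), and obeys $A_N^N=\lambda^NI$.

**Theorem 2.** *Let $0<p<1$ and $m\ge1$. The following statements are equivalent.*

*(a) For every $A$ satisfying (H1) and (H2), some $C\in\mathbb R^{m\times n}$ has $\mathcal J(A,C)<\infty$.*

*(b) For every $A$ satisfying (H1) and (H2), almost every $C\in\mathbb R^{m\times n}$ has $\mathcal J(A,C)<\infty$.*

*(c) The parameters satisfy*
$$\frac gm+\frac{2\ln\lambda}{\ln(1/(1-p))}\le1. \tag{1}$$

*If (1) fails, then for all large $N$ we have $\mathcal J(A_N,C)=\infty$ for every $C$ with $m$ rows.*

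As $p\to1$, condition (1) tends to the classical requirement $m\ge g$. As $m\to\infty$, it tends to the lower bound of [2]. For $m>g$ it reads $p\ge1-\lambda^{-2m/(m-g)}$.

We can also find the optimum for each plant. For $S\subset[0,N_\Lambda)$ and $J\subset\Lambda$, let $F_{S,J}=[\mu^t]_{t\in S,\,\mu\in J}$. Define
$$D_m(\Lambda)=\max\Big\{\frac{|S|}{N_\Lambda}:\ m\operatorname{rank}F_{S,J}<\dim W_J\ \text{ for some }J\subset\Lambda\Big\}. \tag{2}$$

**Theorem 3.** *If $A$ satisfies (H2) and has at least one cycle, and $m\ge g$, then*
$$\min_{C\in\mathbb R^{m\times n}}f_c(A,C)=\max_\Lambda\Big(1-\rho_\Lambda^{-2/(1-D_m(\Lambda))}\Big).$$
*Almost every $C$ attains the minimum.*

A cycle of two simple eigenvalues has $D_1(\Lambda)=1/N_\Lambda$. Hence $D_m$ extends the modified Dirichlet function of [1].

**Corollary 1.** *Let $g=1$ and $r=\lfloor(n-1)/m\rfloor$. Over the $n\times n$ plants satisfying (H1) and (H2),*
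$$\max_A\ \min_{C\in\mathbb R^{m\times n}}f_c(A,C)=1-\lambda^{-2\theta},\qquad \theta=\frac{mr+1}{(m-1)r+1}.$$

So $\theta=n$ for one sensor, and $\theta<2$ for two. For example, take the ring with $g=1$, $N=101$ and $\lambda=1.1$. Non-degeneracy requires 101 sensors, and the critical loss probability is then $0.826$. With the best single sensor it is $4.4\times10^{-9}$. With two generic sensors it is $0.686$.

This gain does not require replacing the existing sensors, and most of it survives with coefficients of $O(\log n)$ bits.

**Theorem 4.** *Let $A$ satisfy (H1) and (H2), and let $(A,C_0)$ be detectable. Form $C$ by appending $s\ge1$ rows to $C_0$.*

*(i) For almost every choice of the new rows, $f_c(A,C)<1-\lambda^{-2(g+s)/s}$.*

*(ii) Let $0<\eta<s$, and let $q$ be an integer with $q^\eta\ge4^{g+s}n$. If the new entries are independent and uniform on $\{1,\dots,q\}$, then $f_c(A,C)\le1-\lambda^{-2(g+s)/(s-\eta)}$ with probability at least $1-2/q$.*

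Next let $\Gamma_k$ have any law with $\Pr(\Gamma_k=\emptyset)>0$. For $B\subset\{1,\dots,m\}$ and $z\ge0$, define
$$\psi(B)=-\ln\Pr(\Gamma_k\subset B),\qquad \Psi(z)=\min\Big\{\sum_B\alpha_B\psi(B):\ \sum_B\alpha_B|B|\le z\Big\},$$
where $\alpha$ ranges over probability vectors. As the value of a linear program, $\Psi$ is continuous, convex and non-increasing. Also $\Psi(m)=0$.

**Theorem 5.** *For such a law, Theorem 2 holds with (1) replaced by $2\ln\lambda\le\Psi(g)$.*

The function $\Psi$ is easy to evaluate for the usual models.

1. In the single-packet model, $\Psi(z)=\max(1-z/m,0)\ln(1/(1-p))$. This gives Theorem 2.
2. For independent links with arrival probabilities $1>p_1\ge\dots\ge p_m$, as in [12], the condition is $\lambda^2\prod_{i>g}(1-p_i)\le1$. The worst plants cancel exactly the $g$ best links.
3. Suppose one sensor is selected uniformly at random at each step, as in [13], and is delivered with probability $p<1$. By Jensen's inequality, the condition is $p(1-g/m)\ge1-\lambda^{-2}$.

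A finite error may still be very large. Our last result bounds its size for equi-blocks with well separated eigenvalues.

**Definition 2.** An orthogonal matrix is *$(g,N)$-separated* if its eigenvalues, with multiplicity, can be divided into $g$ groups so that any two in the same group are at angular distance at least $2\pi/N$. This implies $n\le gN$.

**Theorem 6.** *Assume that $0<p<1$, that (1) is strict, and that $\Sigma_0,Q,R$ are identity matrices. Let $C$ have independent standard Gaussian entries. Each of the following holds with probability tending to one as $N\to\infty$.*

*(i) For any given $(g,N)$-separated $U$, $\mathcal J(\lambda U,C)\le e^{KN}$, where $K$ depends only on $\lambda,p,m,g$.*

*(ii) For any fixed $\eta>0$, $\ \mathcal J(A_N,C)\le e^{\eta N}\inf_{C'\in\mathbb R^{m\times gN}}\mathcal J(A_N,C')$.*

Exponential growth in the dimension is unavoidable. By Lemma 1 below, $\mathcal J(\lambda U,C')\ge\lambda^{2\lfloor(n-1)/m\rfloor}$ for every $C'$ with $m$ rows, even without losses.

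## IV. Boundedness and the Zeros of the Output

This section relates the error to the number of zeros in a noiseless output sequence. The law of $\Gamma_k$ is as in Theorem 5.

Let $V\subset\mathbb R^n$ be the invariant subspace of $A$ belonging to the eigenvalues of modulus at least $1$. For $x\in V$, put
$$B_t(x)=\{i:c_iA^tx=0\}.$$

**Definition 3.** The matrix $C$ has *zero rate at most $z$* if for every nonzero $x\in V$ there is $j\in\{1,\dots,n\}$ with $\sum_{t<j}|B_t(x)|\le zj$.

**Lemma 1.** *If $0\ne u\in\mathbb R^n$ satisfies $c_iA^tu=0$ for all $t<k$ and $i\in\Gamma_t$, then*
$$\operatorname{tr}P_k\ge\frac{|A^ku|^2}{u^T\Sigma_0^{-1}u}.$$

**Lemma 2.** *If $A$ satisfies (H1), $C$ has zero rate at most $z$, and $2\ln\lambda<\Psi(z)$, then $\mathcal J(A,C)<\infty$. Here $R$ may be singular.*

*Proof of Lemma 1.* Let $\xi=u^T\Sigma_0^{-1}x_0/(u^T\Sigma_0^{-1}u)$. This scalar has variance $1/(u^T\Sigma_0^{-1}u)$ and is independent of $x_0-\xi u$. Both the delivered readings and $x_k-\xi A^ku$ are functions of $x_0-\xi u$ and the noises. Hence the full variance of $\xi A^ku$ remains in the error. ∎

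*Proof of Lemma 2.* Let $0\ne x\in V$. Since $A$ is invertible on $V$, we can apply Definition 3 to $x$, then to $A^jx$, and so on. This gives
$$\sum_{t<T}|B_t(x)|\le z(T+n)\qquad\text{for all }T.$$
By the definition of $\Psi$,
$$\Pr\big(\Gamma_t\subset B_t(x)\text{ for all }t<T\big)=\exp\Big(-\sum_{t<T}\psi(B_t(x))\Big)\le e^{-T\Psi(z+zn/T)}.$$

Among the $mT$ functionals $c_iA^t|_V$, those that vanish at $x$ are exactly those in the span of some $n-1$ or fewer of them. So there are at most $(mT+1)^n$ distinct patterns $(B_t(x))_{t<T}$.

Call the window $[k,k+T)$ *bad* if some nonzero $x\in V$ has $\Gamma_{k+t}\subset B_t(x)$ for all $t<T$, and *good* otherwise. The probability of a bad window satisfies
$$\pi_T\le(mT+1)^ne^{-T\Psi(z+zn/T)}.$$
Choose $\kappa$ with $\lambda^2<\kappa<e^{\Psi(z)}$. By continuity of $\Psi$, we can fix $T$ with $\kappa^T\pi_T\le1/2$.

To estimate $x_k$, take the least $l\in\{1,\dots,\lfloor k/T\rfloor\}$ for which $[k-lT,k-(l-1)T)$ is good. The delivered functionals of this window have no common kernel in $V$. We estimate the $V$-component of $x_{k-lT}$ from them by least squares, treating the stable component as noise. The stable component has bounded second moment, and a window has finitely many delivery patterns. So the mean square error of this estimate is bounded by a constant.

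Multiplying the estimate by $A^{lT}$ and using the optimality of the Kalman filter, we get $\operatorname{tr}P_k\le K\kappa^{lT}$ for a constant $K$. If no window is good, the prior mean gives the same bound with $l=\lfloor k/T\rfloor+1$. The windows are independent, so
$$E\operatorname{tr}P_k\le K\sum_{l\ge1}\kappa^{lT}\pi_T^{\,l-1}\le2K\kappa^T. \tag{3}$$
∎

## V. Critical Value for Generic Sensors

We now prove Theorems 2–5. The idea is that each prescribed zero of the output imposes one condition on the sensors, while the hidden state has a limited number of free parameters. Two lemmas make this precise.

**Lemma 3.** *Let $H\subset\mathbb C^n$ be a subspace of dimension $h$. Let $S_1,\dots,S_s$ be finite sets of nonnegative integers with $d=\sum_i|S_i|\ge h$. Let $\Omega$ be the set of nonzero $x\in H$ such that, for each $i$, the vectors $A^tx$, $t\in S_i$, are linearly independent. Then the set*
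$$\mathcal B=\{(c_1,\dots,c_s)\in\mathbb R^{sn}:\ \text{some }x\in\Omega\text{ has }c_iA^tx=0\text{ for all }i\text{ and }t\in S_i\}$$
*has measure zero. It contains at most a fraction $2^dq^{-(d-h+1)}$ of the grid $\{1,\dots,q\}^{sn}$.*

**Lemma 4.** *Let $m=g+s$, and suppose that the first $g$ sensors alone make the system detectable. For almost every choice of the last $s$ sensors, the zero rate is at most $g-1/n$. If they are drawn as in Theorem 4(ii), the zero rate is at most $g+\eta$ with probability at least $1-2/q$.*

*Proof of Lemma 3.* We use two facts on complex affine varieties, where the degree is the sum of the degrees of the irreducible components [14]:

- the degree of an intersection is at most the product of the degrees;
- the closure of a linear image has degree at most that of the original variety.

The first fact implies that an irreducible variety of dimension $r$ and degree $D$ contains at most $Dq^r$ grid points. To see this, fix a nonconstant coordinate at each of its $q$ grid values and use induction on $r$.

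Let $Y\subset\mathbb C^{sn}\times H$ be defined by the $d$ bilinear equations $c_iA^tx=0$. Its degree is at most $2^d$. The set $\Omega$ is Zariski open in $H$, and the fiber of $Y$ over each $x\in\Omega$ has dimension $sn-d$. So a component $Y'$ of $Y$ that meets $\mathbb C^{sn}\times\Omega$ has dimension at most $h+sn-d$.

The scalings $x\mapsto ax$, $a\ne0$, form a connected group preserving $Y$, so they preserve $Y'$. The projection of $Y'$ to $\mathbb C^{sn}$ therefore has dimension at most $sn-(d-h+1)<sn$. The closures of these projections cover $\mathcal B$ and have total degree at most $2^d$. Both claims follow. ∎

*Proof of Lemma 4.* For $0\ne x\in V$, let $f$ be the monic polynomial of least degree with $f(A)x=0$, and let $j=\deg f$. Then $x,Ax,\dots,A^{j-1}x$ are independent. Since $f$ divides the characteristic polynomial, there are at most $\binom nj$ possibilities for $f$ of degree $j$.

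Fix such an $f$, and sets $S_1,\dots,S_m\subset[0,j)$ with $\ell=\sum_i|S_i|\ge gj$. Define
$$H=\{x\in\mathbb C^n:\ f(A)x=0,\ \ c_iA^tx=0\text{ for }i\le g,\ t\in S_i\}.$$

The map $x\mapsto(c_iA^tx)_{i\le g,\,t<j}$ is injective on $\ker f(A)$. Indeed, a vector in its kernel is invisible to the first $g$ sensors at all times. All roots of $f$ have modulus at least $1$, so this vector is zero by detectability. Hence
$$h=\dim H\le gj-\sum_{i\le g}|S_i| .$$

Apply Lemma 3 to $H$ and the last $s$ sensors. Here $d=\sum_{i>g}|S_i|$, so $d-h\ge\ell-gj\ge0$. Every $x\in H$ whose least annihilating polynomial is $f$ lies in $\Omega$.

There are finitely many choices of $f$ and the $S_i$. So for almost all sensors, every nonzero $x\in V$ satisfies
$$\sum_{t<j}|B_t(x)|\le gj-1\le(g-1/n)j .$$

On the grid we need to exclude only the choices with $\ell\ge(g+\eta)j$. For each $f$ there are at most $2^{mj}$ of them, and each has $d\le mj$. The total probability is at most
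$$\sum_{j=1}^n\binom nj4^{mj}q^{-\eta j-1}\le\frac{(1+1/n)^n-1}{q}\le\frac2q .$$
∎

### A. Proof of Theorems 2, 4 and 5

*Proof of Theorem 4.* By detectability, $C_0$ is injective on each eigenspace of modulus at least $1$. These eigenspaces have dimension at most $g$. So for almost every real matrix $M$ with $g$ rows, $MC_0$ is injective on all of them, and $(A,MC_0)$ is detectable.

The estimator can multiply the old readings by $M$. It therefore suffices to bound the error for the $g+s$ sensors formed by $MC_0$ and the new rows. By Lemma 2, a zero rate at most $z<g+s$ gives
$$f_c(A,C)\le1-\lambda^{-2(g+s)/(g+s-z)} .$$
Lemma 4 supplies $z=g-1/n$ for (i), and $z=g+\eta$ for (ii). ∎

*Proof of Theorems 2 and 5.* Theorem 2 is a special case of Theorem 5, and (b) clearly implies (a).

Suppose that $2\ln\lambda\le\Psi(g)$. Then $\Psi(g)>0=\Psi(m)$, so $m>g$, and convexity gives $\Psi(g-1/n)>\Psi(g)$. As in the previous proof, almost every choice of the first $g$ sensors makes the system detectable. By Lemma 4 and Fubini's theorem, almost every $C$ has zero rate at most $g-1/n$. Lemma 2 now gives (b).

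Suppose instead that $2\ln\lambda>\Psi(g)$, and let $\alpha$ attain the minimum defining $\Psi(g)$. Form a list $B_0,\dots,B_{N-1}$ by using each set $B$ exactly $\lfloor\alpha_B(N-1)\rfloor$ times and filling the remaining places with $\emptyset$. Then
$$\sum_t|B_t|\le g(N-1)<gN,\qquad \sum_t\psi(B_t)\le N\Psi(g)+(2^m+1)\psi(\emptyset).$$
For large $N$, the second sum is less than $2N\ln\lambda$.

Let $C$ be arbitrary. The equations $c_iA_N^tu=0$, for $t<N$ and $i\in B_t$, are fewer than the $gN$ unknowns. So they have a solution $u\ne0$. Since $A_N^N=\lambda^NI$, we have $c_iA_N^tu=0$ whenever $i\in B_{t\bmod N}$. By Lemma 1,
$$E\operatorname{tr}P_{lN}\ge\frac{|u|^2}{u^T\Sigma_0^{-1}u}\Big(\lambda^{2N}e^{-\sum_t\psi(B_t)}\Big)^l,$$
which tends to infinity with $l$. So (a) fails. ∎

**Remark 1.** The obstruction also affects plants that are only close to a ring. Each $E\operatorname{tr}P_k$ is continuous in $(A,C)$, so $\mathcal J$ is lower semicontinuous. If (1) fails and $N$ is large, compactness gives $\inf_{\|C\|\le1}\mathcal J(A,C)\to\infty$ as $A\to A_N$.

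**Remark 2.** The sensors may have to involve many states. Take the ring with $g=1$, and suppose that $C$ has only $w$ nonzero columns. A coordinate vector is then visible at only $w$ times per period. Lemma 1 gives $f_c(A_N,C)\ge1-\lambda^{-2N/w}$, whatever the value of $m$.

### B. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Write $x\in W_J$ as $\sum_{\mu\in J}x_\mu$ with $Ax_\mu=\mu x_\mu$. Then
$$c_iA^tx=\sum_{\mu\in J}\mu^t\,c_ix_\mu .$$
So vanishing of the output on $S$ imposes at most $m\operatorname{rank}F_{S,J}$ independent conditions on $x$. If $(S,J)$ is as in (2), there is a nonzero solution. Hence $\delta_\Lambda(C)\ge D_m(\Lambda)$ for every $C$.

Conversely, let $|S|/N_\Lambda>D_m(\Lambda)$, and let $J\subset\Lambda$ be nonempty. Choose $S'\subset S$ indexing a row basis of $F_{S,J}$. By (2), $m|S'|\ge\dim W_J$.

If $x_\mu\ne0$ for all $\mu\in J$, then the $x_\mu$ are independent, and so are the vectors $A^tx$, $t\in S'$. Apply Lemma 3 with $H=W_J$, $s=m$ and all $S_i=S'$. For almost every $C$, no such $x$ has output vanishing on $S$. Every nonzero $x\in W_\Lambda$ is of this form for some $J$, so $\delta_\Lambda(C)=D_m(\Lambda)$ for almost every $C$.

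Finally, for $S=[0,N_\Lambda)$ we have $m\operatorname{rank}F_{S,J}=m|J|\ge\dim W_J$. Thus $D_m(\Lambda)<1$, and almost every $C$ is detectable. Theorem 1 completes the proof. ∎

*Proof of Corollary 1.* Plants without cycles are stable and have critical value zero. For the others, let $(S,J)$ be as in (2), and put $r'=\operatorname{rank}F_{S,J}$. Then $mr'+1\le|J|\le n$, so $r'\le r$.

The rows $(\mu^t)_{\mu\in J}$ for any $|J|$ consecutive values of $t$ are independent, and the rows for $t$ and $t+N_\Lambda$ are proportional. By averaging, some interval of length $|J|$ contains at least $|J||S|/N_\Lambda$ points of $S+N_\Lambda\mathbb Z$. Hence
$$\frac{|S|}{N_\Lambda}\le\frac{r'}{|J|}\le\frac{r'}{mr'+1}\le\frac r{mr+1}.$$

Equality holds for the ring with $N=mr+1$, padded with a zero block to dimension $n$, on taking $J=\Lambda$ and $|S|=r$. The result follows from Theorem 3. ∎

## VI. The Size of the Error for Equi-blocks

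This section proves Theorem 6. We replace the ranks of Section V by log-determinants, and the dimension count by a Gaussian integral.

Throughout, $U$ is orthogonal and $C$ is a standard Gaussian matrix. For a finite set $S$ of integers, put
$$G_S=\sum_{t\in S}U^{-t}C^TCU^t .$$

Fix an orthonormal basis in which $U$ is a direct sum of blocks of size one and plane rotations. Let $\hat x_j$ be the coordinates of $x$ in the corresponding complex orthonormal eigenbasis. If a real vector $x$ has component $u$ in a rotation plane, both coordinates of that plane satisfy $|\hat x_j|^2=|u|^2/2$.

**Lemma 5.** *Suppose that the eigenvalues of $U$ are divided into $g$ groups, and that for each group the matrix $F=[\mu^t]_{0\le t<L,\,\mu}$ satisfies $F^HF\ge\beta I$, with $\beta>0$. Put $\Phi(x)=\sum_j\ln(1+\beta|\hat x_j|^2)$. If $S\subset[0,T)$ and $m|S|\ge bg(T+L)$, then*
$$E_C\,e^{-x^TG_Sx/2}\le e^{-b\Phi(x)/2}. \tag{4}$$
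*Moreover, for every $b>1$ there is a constant $K_b$ such that*
$$\int_{\mathbb R^n}e^{-b\Phi(x)/2}\,dx\le K_b^n\beta^{-n/2}. \tag{5}$$

**Lemma 6.** *Fix $\eta>0$, $\delta\in(g/m,1)$, and an integer $a$ with $m\delta a>g(a+2)$. Let $U$ be $(g,N)$-separated. With probability tending to one as $N\to\infty$, uniformly in $U$, we have $\|C\|_F^2\le2mgN$ and*
$$G_S\ge e^{-\eta N}I\qquad\text{for every }S\subset[0,aN)\text{ with }|S|\ge\delta aN .$$

*Proof of Lemma 5.* Consider the stationary Gaussian sequence $\zeta_t=c_1U^tx+\nu_t$, where $\nu_t$ is an independent white noise of unit variance. Let $h(S)$ be the log-determinant of the covariance of $(\zeta_t)_{t\in S}$. The rows of $C$ are independent, so the left side of (4) equals $e^{-mh(S)/2}$.

We bound $h(S)$ by Shearer's averaging argument [15]. The function $h$ is invariant under translation. It is also monotone, because all conditional variances are at least one. Let
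$$d_t=\ln\operatorname{Var}(\zeta_t\mid\zeta_0,\dots,\zeta_{t-1}).$$
Conditioning on fewer variables increases the variance, so $h(S')\ge\sum_{t\in S'}d_t$ for every $S'\subset[0,L)$. Sum this over $S'=(S+i)\cap[0,L)$, for $-T<i<L$. Each $t\in[0,L)$ occurs $|S|$ times, and therefore
$$(T+L)\,h(S)\ge|S|\,h([0,L)).$$

For any one group, let $D=\operatorname{diag}(|\hat x_j|)$ over that group. The covariance on $[0,L)$ is at least $I+FD^2F^H$. Hence
$$h([0,L))\ge\ln\det(I+DF^HFD)\ge\ln\det(I+\beta D^2).$$
Averaging over the groups gives $h([0,L))\ge\Phi(x)/g$, which proves (4).

The integral in (5) is a product of factors
$$\int_{\mathbb R}(1+\beta u^2)^{-b/2}du\qquad\text{and}\qquad\int_{\mathbb R^2}(1+\beta|u|^2/2)^{-b}du .$$
Both converge for $b>1$, and (5) follows by scaling. ∎

*Proof of Lemma 6.* Implied constants depend only on $m,g,\delta,a,\eta$. Since $n\le gN$, Chebyshev's inequality gives $\|C\|_F^2\le2mgN$ with probability tending to one. We work on this event, where $\operatorname{tr}G_S=O(N^2)$ for all $S\subset[0,aN)$.

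*Step 1: a nearly hidden vector has few large coordinates.* The inequality of Montgomery and Vaughan [16] gives $F^HF\ge(L-N)I$ for points on the unit circle at mutual angular distance at least $2\pi/N$. So Lemma 5 applies with
$$L=2N,\qquad\beta=N,\qquad b=\frac{m\delta a}{g(a+2)}>1 .$$
Use (4), then (5) with $(b+1)/2$ in place of $b$, then Markov's inequality and a union bound over at most $2^{aN}$ sets. With probability at least $1-e^{-N}$, all the sets $S$ in the statement satisfy
$$\int_{\mathbb R^n}\exp\Big(-\tfrac12y^TG_Sy+\tfrac{b-1}4\Phi(y)\Big)dy\le e^{O(N)}N^{-n/2}. \tag{6}$$

Suppose that $x^TG_Sx\le1$. Restrict the integral to the cube $x+[-N^{-1/2},N^{-1/2}]^n$. On this cube $1+N|\hat x_j|^2\le3(1+N|\hat y_j|^2)$, so $\Phi(y)\ge\Phi(x)-n\ln3$. The average of $y^TG_Sy$ over the cube is
$$x^TG_Sx+\frac{\operatorname{tr}G_S}{3N}=O(N).$$
By Jensen's inequality and (6), there is a constant $K'$ such that
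$$x^TG_Sx\le1\quad\Longrightarrow\quad\Phi(x)\le K'N. \tag{7}$$

*Step 2: a vector with few coordinates is not nearly hidden.* Put $d=\lceil2K'/\eta\rceil$. Fix $\delta'\in(g/m,\delta)$ and an integer $T_0$ with $m\delta'T_0>g(T_0+d)$.

Let $W$ be a sum of blocks of $U$ with total dimension at most $d$. Let $S'\subset[0,T_0)$ have at least $\delta'T_0$ elements. By the Vandermonde determinant formula, Lemma 5 applies to $U|_W$ with $L=d$, $\beta=N^{-O(1)}$ and a constant $b>1$. Integrating (4) over $W$ gives
$$E_C\det(G_{S'}|_W)^{-1/2}\le N^{O(1)},$$
where $G_{S'}|_W$ is the restricted quadratic form.

There are $N^{O(1)}$ pairs $(W,S')$, and $\|G_{S'}\|=O(N)$. So with probability at least $1-1/N$, all of them satisfy $G_{S'}|_W\ge N^{-O(1)}I$. For large $N$, every $S$ in the statement contains a translate of some such $S'$. Translation conjugates the form by a power of $U|_W$, so
$$G_S|_W\ge N^{-O(1)}I. \tag{8}$$

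*Step 3: conclusion.* If the bound on $G_S$ fails, some $x$ has $|x|^2=e^{\eta N}$ and $x^TG_Sx\le1$. Let $x'$ retain the blocks of $x$ in which $|\hat x_j|^2\ge e^{\eta N/2}$. By (7), these have total dimension at most $d$.

Since $|x-x'|^2\le ne^{\eta N/2}$, we have $x'^TG_Sx'=O(N^3e^{\eta N/2})$ and $|x'|^2\ge e^{\eta N}/2$. This contradicts (8) for large $N$. ∎

With these lemmas in hand, we turn to the theorem.

*Proof of Theorem 6.* We first record an error bound. The rescaled reading $\lambda^{-t}y_{i+t}$ equals $CU^tx_i$ plus a noise of second moment at most $m+\|C\|_F^2/(\lambda^2-1)=O(N)$. Suppose that packets arrive at the times $k-l+t$, $t\in S$, where $S\subset[0,l)$, $|S|=O(N)$, and $G_S\ge\sigma^2I$ with $\sigma\le1$. Least squares estimation of $x_{k-l}$, followed by prediction, gives
$$\operatorname{tr}P_k\le O(N^2)\,\sigma^{-2}\lambda^{2l}. \tag{9}$$
For $l\ge k$, the prior mean satisfies (9) without any readings.

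Since (1) is strict, we can fix $\delta_0\in(g/m,1)$ with $\tau=\lambda^2(1-p)^{1-\delta_0}<1$.

*Part (i).* Choose an integer $a$ with $m\delta_0a>g(a+2)$ and $(4ema/g)^g\tau^a\le1/2$. Apply Lemma 6 with $\delta=\delta_0$ and $\eta=1$. Put $T=aN$ and $\sigma^2=e^{-N}/(2mT)$. For a unit vector $x$, let
$$Z(x)=\{t\in[0,T):|c_iU^tx|\le\sigma\text{ for all }i\}.$$
Then $x^TG_{Z(x)}x\le e^{-N}/2$, so $|Z(x)|<\delta_0T$.

The set $Z(x)$ is determined by the signs of $2mT$ affine functions on $\mathbb R^n$. By the standard count of faces in a hyperplane arrangement, the number of such sets is at most
$$\sum_{i\le gN}2^i\binom{2mT}i\le(4ema/g)^{gN}.$$

Call a window of length $T$ bad if its arrival times, measured from its start, all lie in one $Z(x)$. Its probability $\pi$ satisfies
$$\lambda^{2T}\pi\le\big((4ema/g)^g\tau^a\big)^N\le1/2 .$$
The arrival set $S$ of any other window has $G_S\ge\sigma^2I$. Using (9) and summing over windows as in (3), we obtain $\mathcal J\le O(N^2)\sigma^{-2}\lambda^{2T}=e^{O(N)}$.

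*Part (ii).* Put $\rho=g/m$. Let $X_k$ be the number of residues modulo $N$ that contain an arrival time in $[0,k)$. If $X_k<\rho N$, the delivered readings involve fewer than $gN$ independent functionals, whatever the sensors. By Lemma 1, every $C'$ satisfies
$$\mathcal J(A_N,C')\ge\mathcal J_*:=\sup_k\lambda^{2k}\Pr(X_k<\rho N)\ge1 .$$

Now let $\rho<\delta\le\delta_0$, and apply Lemma 6 with a suitable $a$. Since $U^N=I$, periodic extension shows that every set $S$ of at least $\delta N$ times with distinct residues has $G_S\ge a^{-1}e^{-\eta N}I$.

At time $k$, let $l$ be the least number such that the last $l$ steps contain arrivals in at least $\delta N$ residues. Put $l=k+1$ if there is no such number. Then $\Pr(l=i+1)\le\Pr(X_i<\delta N)$. Using one arrival per residue in (9), we get
$$\mathcal J(A_N,C)\le O(N^2)\,e^{\eta N}\sum_{i\ge0}\lambda^{2i}\Pr(X_i<\delta N). \tag{10}$$

For $i\ge N$ we have $\Pr(X_i<\delta N)\le2^N(1-p)^{(1-\delta_0)(i-N)}$. So there is an integer $a_0$, independent of $\delta$ and $N$, such that the terms with $i>a_0N$ sum to at most one.

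For $i\le a_0N$, put $d=\lceil(\delta-\rho)N\rceil$. If $X_i<\delta N$, there is a set of $d$ residues outside which fewer than $\rho N$ residues contain an arrival. For a fixed set, this event is independent of the event that the set itself contains no arrival. The latter has probability at least $(1-p)^{a_0d}$, and the two events together imply $X_i<\rho N$. Hence
$$\Pr(X_i<\delta N)\le\binom Nd(1-p)^{-a_0d}\Pr(X_i<\rho N).$$

Choose $\delta$ so close to $\rho$ that the factor on the right is at most $e^{\eta N}$ for large $N$. Then (10) gives $\mathcal J(A_N,C)\le O(N^3)e^{2\eta N}\mathcal J_*$. Since $\eta>0$ was arbitrary, (ii) follows. ∎

## VII. Conclusions and Future Work

We have found the smallest critical value that $m$ fixed linear sensors can achieve over a memoryless erasure channel, both for each plant and in the worst case. For $m>g$, the worst case over all dimensions is $1-\lambda^{-2m/(m-g)}$. So no fixed number of sensors extends the formula of [1] to all plants, but one sensor beyond detectability already gives a bound independent of the dimension.

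Two questions remain. The first is whether the coefficients in Theorem 4(ii) can be taken from a set whose size does not depend on $n$. The second is whether the near-optimality of random sensors in Theorem 6(ii) extends beyond the rings.

## References

[1] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442, 2010.

[2] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, and S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automatic Control*, vol. 49, no. 9, 2004.

[3] K. Plarre and F. Bullo, "On Kalman filtering for detectable systems with intermittent observations," *IEEE Trans. Automatic Control*, vol. 54, no. 2, 2009.

[4] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[5] E. Rohr, D. Marelli, and M. Fu, "Kalman filtering with intermittent observations: On the boundedness of the expected error covariance," *IEEE Trans. Automatic Control*, vol. 59, no. 10, 2014.

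[6] D. Marelli, T. Sui, E. Rohr, and M. Fu, "Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations," *Automatica*, vol. 99, 2019.

[7] Y. Xu and J. Hespanha, "Estimation under uncontrolled and controlled communications in networked control systems," in *Proc. CDC-ECC*, 2005.

[8] T. Sui, K. You, M. Fu, and D. Marelli, "Stability of MMSE state estimators over lossy networks using linear coding," *Automatica*, vol. 51, 2015.

[9] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Statistical Physics*, vol. 65, 1991.

[10] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[11] Z. Guo and Z. Zhang, "Randomly punctured Reed–Solomon codes achieve the list decoding capacity over polynomial-size alphabets," in *Proc. IEEE FOCS*, 2023.

[12] X. Liu and A. Goldsmith, "Kalman filtering with partial observation losses," in *Proc. IEEE CDC*, 2004.

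[13] V. Gupta, T. Chung, B. Hassibi, and R. M. Murray, "On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage," *Automatica*, vol. 42, no. 2, 2006.

[14] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoretical Computer Science*, vol. 24, 1983.

[15] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combinatorial Theory A*, vol. 43, 1986.

[16] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc. (2)*, vol. 8, 1974.
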